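# No Easy Exit: Hardness of Confluent Flows in Planar Networks and Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow is *confluent* if every node forwards all of its flow to one neighbor. Chen, Rajaraman and Sundaram solved the multi-sink minimum-congestion confluent flow problem exactly on trees, and suggested planar networks and meshes as the next classes to study. We show that on these classes even a constant approximation ratio is impossible unless P = NP.

For $n$-node undirected planar networks of maximum degree four with unit supply at every node, we prove that every polynomial-time algorithm has ratio $\Omega(\log n/\log\log n)$, assuming the Exponential Time Hypothesis (ETH). Arbitrary directed networks admit ratio $1+\ln n$, so under ETH planarity saves at most an $O(\log\log n)$ factor.

We then consider complete meshes, from which no node or edge has been removed, with supplies in $\{0,1\}$. For the three-dimensional mesh we prove the same bound under ETH. For the two-dimensional mesh we prove an $\Omega(\log\log n)$ bound, assuming that NP has no quasi-polynomial-time algorithms. In all of these results the sinks are part of the input and may lie anywhere in the network.

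## 1 Introduction

Picture an open exhibition floor divided into square tiles. Some tiles hold a visitor and some hold a stairway. We must paint an arrow on each tile so that every visitor who follows the arrows reaches a stairway, and no stairway receives too many people. Alternatively, picture a parallel computer wired as a three-dimensional mesh. Some processors produce data, some have an I/O port, and each forwards everything it receives to a single neighbor.

Both are instances of the *multi-sink confluent flow problem* of Chen, Rajaraman and Sundaram [4]. The input is an $n$-node network with node supplies and $k$ sinks. The task is to cover the supplies by disjoint trees rooted at the sinks, minimizing the *congestion*, which is the largest supply in one tree. For trees, [4] gives an optimal polynomial-time algorithm and asks about extending the study to planar networks and meshes. For general directed networks, the best possible ratio was later shown to be $\Theta(\log k)$ unless P = NP [3].

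There are reasons to expect planar networks and meshes to behave more like trees. The hardness proofs of [3, 4] start from the directed two-disjoint-paths problem, which is polynomial in undirected graphs [15] and in planar digraphs [16]. If the roots of the $k$ trees may be chosen freely, all undirected graphs admit a 3-approximation [2]. Finally, on a complete mesh a reduction has no control over the edges. It can only place supplies and sinks.

**Our results.** We show that these classes are nevertheless hard. All our networks are undirected, and no bound is placed on the number or position of the sinks.

- In planar networks with 0/1 supplies, it is NP-hard to distinguish congestion at most 2 from congestion greater than $d$, for every constant $d\ge2$. Under ETH, the problem is hard to approximate within $\Omega(\log n/\log\log n)$, even with maximum degree four and unit supply at every node. This is within $O(\log\log n)$ of the known upper bound. These results are in Section 3.

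- For unit supplies, this determines how far the tractability of trees extends among minor-closed classes. Such a class either has bounded treewidth and an exact polynomial-time algorithm, or has no constant approximation unless P = NP (Corollary 1.2).

- The complete square and cubic meshes with 0/1 supplies admit no constant approximation unless P = NP. The hardness factor is $\Omega(\log\log n)$ for the square mesh unless NP has quasi-polynomial-time algorithms, and $\Omega(\log n/\log\log n)$ for the cubic mesh under ETH. These results are in Section 4.

The main technical difficulty is the mesh. The only way to confine a route there is to surround it with walls made of supply. Crossing such a wall may cost as little as one unit, and the walls must themselves be routed with constant congestion. We drain each wall into many smaller copies of the whole construction. A route that breaks through a wall pays for doing so, and then faces the same problem one level down.

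**Related work.** The hardness factor in [4] is $4/3$, for directed networks. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [3] raised it to $\frac12\log_2 k$ and gave a $(1+\ln k)$-approximation; see [10] for a version of the hardness result with unit supplies and out-degree two. Their reduction arranges gadgets in a tree so that one route gains supply at every level, and we borrow this method of amplification. Shepherd and Vetta [17] prove strong lower bounds that also cover undirected networks, but these rely on nonuniform capacities. The logarithmic bound of Golin, Khodabande and Qin [9] concerns directed capacitated flows over time.

Dressler and Strehler [7] study capacitated confluent flows on restricted classes, including bounded treewidth. Berenger, Niebert and Perrot [1] study cutting a grid into nearly equal connected parts, optionally with prescribed roots, and prove NP-completeness. We know of no earlier superconstant hardness of approximation for the uncapacitated problem on planar networks or meshes.

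Our two-dimensional reductions start from the noncrossing path problem of Kratochvíl, Lubiw and Nešetřil [12]. Encoding a truth assignment as a path through a chain of parallel branches is a classical device [8]. For the multicommodity node-disjoint paths problem, Chuzhoy, Kim and Nimavat obtained hardness in planar graphs by a recursive construction [5], and later in complete grids [6]. Their instances prescribe a destination for each source, whereas our sources may use any sink.

## 2 Preliminaries

Paths are simple, and logarithms are to base 2. We use the following formulation of the problem.

**Definition 2.1** *A* basin *is a connected set of nodes containing exactly one sink. A* confluent flow *is a family of disjoint basins covering all nodes of positive supply. Its* congestion *is the largest total supply of a basin, and* OPT *is the minimum congestion.*

Unless we say otherwise, supplies are 0 or 1, and a *source* is a node of supply 1. For such supplies, one maximum flow computation decides whether $\mathrm{OPT}\le1$.

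Throughout, $\varphi$ is a 3CNF formula with $N\ge2$ clauses. By the sparsification lemma, ETH implies that satisfiability cannot be decided in time $2^{o(N)}$ [11]. We write QP for deterministic quasi-polynomial time.

**Straight paths.** A *maze* consists of a connected simple plane graph $H$ of maximum degree four, two vertices $s,t$ of degree one with $s$ on the outer face, and a set of degree-four vertices called *crossings*. An $s$–$t$ path is *straight* if it uses two opposite edges at every crossing that it visits. The next lemma is a form of the theorem of [12] that finding a noncrossing path in a drawn graph is NP-complete. Appendix A proves the form we need.

**Lemma 2.1** *From $\varphi$ one can construct, in polynomial time, a maze that has a straight path if and only if $\varphi$ is satisfiable.*

**Cells.** All three reductions share one recursive scheme. A *cell* is a network with sources and sinks, a set of *boundary* nodes, and a nonempty set of zero-supply boundary nodes called *doors*. When a cell is placed in a larger network, only its boundary nodes may acquire new neighbors.

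A *pocket* is a set of nodes containing no sink and no boundary node. A path $P$ *captures* a source $v$ if $v$ lies on $P$, or if $v$ lies in a pocket all of whose outside neighbors lie on $P$.

**Observation 1** *A basin that contains a path also contains every source captured by that path.*

**Proof:** The basin of a source in a pocket must leave the pocket to reach its sink. It therefore meets the path, and basins are disjoint. ■

**Definition 2.2** *A cell is* $c$-open *if it has a confluent flow of congestion at most $c$ in which the doors lie in distinct basins of supply zero. It is* $j$-closed *if every path in the cell from a boundary node to a sink captures at least $j$ sources.*

**Lemma 2.2** *Turn one door of a cell into a source, and optionally surround the cell by further zero-supply, non-sink nodes. If the cell was $c$-open with $c\ge1$, then $\mathrm{OPT}\le c$. If it was $d$-closed, then $\mathrm{OPT}\ge d+1$.*

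**Proof:** The first claim is immediate. For the second, take a path from the new source to the sink within its basin. The maximal suffix of this path inside the cell starts at a boundary node, so it captures $d$ of the original sources. Now apply Observation 1. ■

We build a cell $A$ from a sink-free *frame* $F$ and disjoint copies of a smaller cell $B$. The frame contains the boundary of $A$, and every edge leaving a copy joins a boundary node of that copy to $F$.

**Lemma 2.3** *Let $A$ be built in this way.*

*(a) Suppose that every path in $F$ from the boundary of $A$ to a neighbor of a copy captures a source of $F$. If $B$ is $j$-closed, then $A$ is $(j+1)$-closed.*

*(b) Suppose that $F$ contains disjoint connected sets of supply at most $c$ that cover its sources, and that each set is adjacent to a different door of a copy. Suppose also that the doors of $A$ lie in distinct sets of supply zero. If $B$ is $c$-open, then so is $A$.*

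**Proof:** (a) A path from the boundary of $A$ to a sink ends in some copy of $B$. Its maximal suffix in that copy starts on the boundary of the copy, and so captures $j$ sources there. These remain captured in $A$, since pockets of $B$ acquire no new neighbors. The maximal prefix of the path in $F$ captures one more source.

(b) In each copy, take a flow witnessing that $B$ is $c$-open. Add each of the given sets to the basin of its door. These basins are distinct and previously had supply zero. ■

## 3 Multi-sink confluent flow for planar networks

**Theorem 1** *Given $\varphi$ and an integer $d\ge1$, one can construct in time $N^{O(d)}$ a connected planar network of maximum degree four with 0/1 supplies, such that $\mathrm{OPT}\le2$ if $\varphi$ is satisfiable and $\mathrm{OPT}\ge d+1$ otherwise.*

**Proof:** Let $H$ be the maze of Lemma 2.1. The cell $A_0$ is a single zero-supply node that is both a door and a sink. It is 2-open and 0-closed. We obtain $A_{j+1}$ from $A_j$ as follows.

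A *corner* is a pair of consecutive edges $e,e'$ at a crossing. For each corner, subdivide $e$ and $e'$ near the crossing by new nodes $u$ and $u'$, using different nodes for different corners. Add two sources $p$ and $g$, each adjacent to both $u$ and $u'$. All other nodes have supply zero. This is the frame, and its only boundary node and door is $s$. Join each node $g$, and also $t$, by an edge to the door of a private copy of $A_j$.

The additions for a corner can be drawn in the angle between $e$ and $e'$, and each copy hangs on a bridge. Hence $A_{j+1}$ is planar. Its maximum degree is four, and sources have degree at most three. Also $|A_{j+1}|\le 2|F|\,|A_j|$, so $|A_d|=N^{O(d)}$.

Suppose that $H$ has a straight path $P$. At each corner $P$ misses one of the two edges, say $e$, and we take the connected set $\{p,u,g\}$. These sets, together with the subdivided path $P$, satisfy Lemma 2.3(b) with $c=2$. By induction, $A_d$ is 2-open.

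Suppose that $H$ has no straight path. Consider a path in the frame from $s$ to a neighbor of a copy. If it contains a source, it captures that source. Otherwise it is an $s$–$t$ path in the subdivision of $H$, so it uses both edges of some corner. It then contains $u$ and $u'$, and captures $p$ through the pocket $\{p\}$. By Lemma 2.3(a) and induction, $A_d$ is $d$-closed.

Lemma 2.2 completes the proof. ■

**Corollary 1.1** *There is a constant $\varepsilon_0>0$ such that, on planar networks of maximum degree four with unit supply at every node, no polynomial-time algorithm achieves*

*(i) a constant ratio, unless $\mathrm{P}=\mathrm{NP}$;*

*(ii) ratio $(\log n)^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, unless $\mathrm{NP}\subseteq\mathrm{QP}$;*

*(iii) ratio $\varepsilon_0\log n/\log\log n$, unless ETH fails.*

**Proof:** Let the network of Theorem 1 have $n_0$ nodes. Attach a pendant path of $n_0$ new nodes to each source, and then give every node unit supply. Degrees remain at most four, and each pendant path must belong to the basin of its source.

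If $\varphi$ is satisfiable, extend the basins of a flow of congestion 2 until they cover all nodes. Each then has at most $3n_0$ nodes. If $\varphi$ is unsatisfiable, some basin of any confluent flow contains $d+1$ of the original sources, and so has at least $(d+1)n_0$ nodes.

Put $\gamma=3$. We have shown that an algorithm with ratio at most $d/\gamma$ on these instances decides $\varphi$ in time $N^{O(d)}$. Moreover, $\log n\le bd\log N$ for an absolute constant $b\ge1$.

For (i), take $d$ to be a large constant.

For (ii), take $d=\lceil(\log N)^{1/\varepsilon}\rceil$. Then $\log n\le bd^{1+\varepsilon}$, so the ratio is $O(d^{1-\varepsilon^2})=o(d)$.

For (iii), take $d=\lceil\sqrt N\rceil$ and $\varepsilon_0=1/(2b\gamma)$. For large $N$ the ratio is at most
$$\varepsilon_0\,\frac{bd\log N}{\log(bd\log N)}\le 2\varepsilon_0bd=\frac d\gamma .$$
The running time is $2^{O(\sqrt N\log N)}$, contrary to ETH. ■

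**Corollary 1.2** *Consider the unit-supply problem on a minor-closed class of graphs. If the class excludes some planar graph, the problem is solvable in polynomial time. Otherwise it has no constant approximation unless $\mathrm{P}=\mathrm{NP}$.*

**Proof:** The second case is Corollary 1.1(i). In the first case the class has bounded treewidth [14], and the standard dynamic program tests any given congestion bound. For each bag, it records how a partial forest groups the nodes of the bag into components, the size of each component, and whether the component contains a sink. There are polynomially many such states. ■

## 4 Multi-sink confluent flow for meshes

The *square mesh* and the *cubic mesh* of side $\ell$ have node sets $\{1,\dots,\ell\}^2$ and $\{1,\dots,\ell\}^3$, with an edge between every two nodes at distance one. In this section $c$ denotes the absolute constant $120\cdot801^3$, which we have not tried to optimize.

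**Theorem 2** *Given $\varphi$ and $d\ge1$, one can construct in time $N^{O(2^d)}$ an instance on a square mesh with 0/1 supplies, such that $\mathrm{OPT}\le c$ if $\varphi$ is satisfiable and $\mathrm{OPT}\ge d+1$ otherwise.*

**Corollary 2.1** *On square meshes with 0/1 supplies, no polynomial-time algorithm achieves a constant ratio unless $\mathrm{P}=\mathrm{NP}$. For some constant $\varepsilon_1>0$, none achieves ratio $\varepsilon_1\log\log n$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

**Theorem 3** *On the cubic mesh, the statement of Theorem 2 holds with construction time $N^{O(d)}$.*

**Corollary 3.1** *Statements (i)–(iii) of Corollary 1.1 hold, with a smaller $\varepsilon_0$, for cubic meshes with 0/1 supplies.*

The proofs have three steps. Section 4.1 shows how a wall of sources can be drained into the cells that it encloses. Section 4.2 builds the maze out of such walls in two dimensions. There a cell has a single door, which causes its side to be squared at each level. Section 4.3 uses the third dimension to give each cell many doors, so that the side grows only by a polynomial factor per level. Section 4.4 derives the statements above.

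### 4.1 Draining a wall

Let $\sigma$ and $a$ be positive integers with $a\sigma\ge4$. Put $w=a\sigma$ and $L=4w$. An *$(a,\sigma)$-block* is the mesh on $\{0,\dots,L+1\}^2$, with the following structure.

- Its outer cycle is the *rim*. We cut the rim into *arcs* of between 60 and 120 consecutive nodes.
- The central square $\{w+1,\dots,3w\}^2$ is divided into $a^2$ squares of side $2\sigma$. The upper right $\sigma\times\sigma$ quarter of each is a *slot*. Each slot has at least $\sigma/a$ designated nodes, its doors, on its left side.
- Nodes outside the rim and the slots are *free*.

The slots will hold copies of a smaller cell.

**Lemma 4.1** *A block contains disjoint paths of free nodes, one for each arc, that connect the arcs to distinct doors.*

**Proof:** We first connect the rim to the doors with bounded overlap, and then apply Menger's theorem.

For $1\le i\le w$, let *ring $i$* be the outer cycle of $\{i,\dots,L+1-i\}^2$. All rings are free. Each of the $a$ vertical stacks of $2\sigma$-squares has $\sigma$ mesh columns in its left half, and these meet no slot. The slots of the stack have at least $\sigma$ doors in total, all in different rows. Match the $\sigma$ columns to distinct doors of the stack, and number the $w$ columns so obtained from 1 to $w$.

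*Track $i$* is the union of ring $i$, the free nodes of the $i$th of these columns, and the horizontal segment from that column to the left neighbor of its door. A track is connected and free. The rings are pairwise disjoint, as are the columns and the horizontal segments. Hence each node lies on at most three tracks.

Let $v$ be a rim node other than a corner. Let $\delta\in\{1,\dots,2w\}$ be its distance to the nearest corner, and put $i=\lceil\delta/2\rceil$. The segment of $i$ nodes leading perpendicularly inward from $v$ is free, and it ends on ring $i$ because $i\le\delta$. Let $R(v)$ consist of this segment, track $i$, and the door of track $i$.

Each value of $i$ arises from 16 rim nodes, and each node lies on at most two inward segments. Thus every node lies in at most $3\cdot16+2=50$ of the sets $R(v)$.

Now form a digraph on the free nodes, the doors, and one vertex for each arc. Mesh edges between free nodes are kept in both directions. Each arc has edges to its free neighbors, and each door has edges from its free neighbors. Let $S$ be a set of vertices meeting all paths from arcs to doors, and suppose that exactly $r$ arcs are not in $S$. These arcs contain at least $50r$ non-corner nodes $v$, and $S$ must meet $R(v)$ for each of them. So $S$ contains at least $r$ vertices other than arcs. Therefore $|S|$ is at least the number of arcs, and Menger's theorem gives the required paths. ■

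In both mesh constructions, the frame consists of a *wall* and some zero-supply nodes outside the wall. The wall contains the boundary and all sources of the frame. The other nodes include the rims and free nodes of a family of disjoint blocks. The doors of the slots in these blocks are doors of the copies of $B$.

**Lemma 4.2** *Suppose that the wall contains disjoint source-free paths, one from each door of $A$, that end next to distinct arcs. Call these arcs* reserved. *Suppose that every source of the wall can reach an unreserved arc in at most 400 steps through the wall, avoiding these paths. If $B$ is $c$-open, then so is $A$.*

**Proof:** Join each given path to its reserved arc. In the rest of the wall, grow a breadth-first forest of depth 400 from all nodes of the unreserved arcs simultaneously. Join each tree to the arc containing its root.

We obtain one connected set for each arc. These sets are disjoint and cover the sources of the wall. The set of a reserved arc has supply zero, and every other set has at most $120\cdot801^3=c$ nodes. Extend the sets by the paths of Lemma 4.1, and apply Lemma 2.3(b). ■

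### 4.2 The square mesh

A plane graph of maximum degree four has an orthogonal grid drawing of polynomial size that preserves its embedding, and such a drawing can be found in polynomial time [18]. Take one for the maze $H$. After refining the grid and prolonging the edge at $s$ through the outer face, we may assume that the drawing lies in an $m\times m$ grid with $m=N^{O(1)}$, that $s$ lies on the left side, and that nothing else touches the border.

The cell $A_j$ is a square mesh of side $\sigma_j$. Its boundary is its outer cycle, and it has one door, on its left side. For $A_0$ we take $\sigma_0=10$ and no sources, and we make the door a sink.

**The frame.** Put $\sigma=\sigma_j$ and $a=\sigma$, so that $L=4\sigma^2\ge400$. Group the columns of $A_{j+1}$ into $m$ narrow bands of width 15, separated by $m-1$ wide bands of width $L+2$. Group the rows in the same way. This divides the mesh into three kinds of rectangles.

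- A narrow-by-narrow rectangle is a *plaza*, and corresponds to a point of the $m\times m$ grid.
- A narrow-by-wide or wide-by-narrow rectangle is a *street*, and corresponds to an edge of that grid.
- A wide-by-wide rectangle is an $(a,\sigma)$-block, with a copy of $A_j$ in each slot.

The wall is the union of the plazas and streets. Every wall node is a source, except for the following *corridor* nodes.

1. In each street used by the drawing, we take the center line.
2. In each plaza used by the drawing, other than a crossing, we take the center and the straight arms leading to the used streets. At $s$ we also take the left arm. Its last node is the door of $A_{j+1}$.
3. In the plaza of a crossing, with coordinates $\{-7,\dots,7\}^2$, we take the polygonal path
$$(0,0),\ (2,0),\ (2,-3),\ (4,-3),\ (4,1),\ (6,1),\ (6,0),\ (7,0)$$
and its three rotations about the origin. See Figure 1.
4. In the used street incident with $t$, we take a *spur* of seven nodes, leading perpendicularly from a middle node of the center line to a neighbor of a block.

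```
. . . . . . . N . . . . . . .
. . . . . . N N . . . . . . .
. . . . . . N . . . . . . . .
. . . . . . N N N N N . . . .
. . . W W W o o o o N . . . .
. . . W o W o N N N N . . . .
. . . W o W o N o o o E E E .
W W . W o W W + E E o E . E E
. W W W o o o S o E o E . . .
. . . . S S S S o E o E . . .
. . . . S o o o o E E E . . .
. . . . S S S S S . . . . . .
. . . . . . . . S . . . . . .
. . . . . . . S S . . . . . .
. . . . . . . S . . . . . . .
```

Figure 1: The plaza of a crossing. The center `+` and the arms `N`, `E`, `S`, `W` are corridor nodes. Nodes marked `o` or `.` are sources.

We use three properties that can be read from Figure 1.

- **(F1)** Each arm is an induced path, and no edge joins two different arms.
- **(F2)** The nodes `o` form four connected pockets, one for each pair of consecutive arms. Each pocket is adjacent to both of its arms and to nothing else. For example, the pocket of `N` and `E` is $\{(1,1),(2,1),(3,1),(3,0),(3,-1),(3,-2)\}$.
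- **(F3)** The nodes `.` form four connected regions, each containing a corner of the plaza. Every arm is adjacent to one of these regions.

By (F1), the corridor nodes induce a subdivision of $H$, with the edge at $s$ prolonged to the door and the spur attached to the edge at $t$.

**Lemma 4.3** *If $\varphi$ is unsatisfiable, then $A_j$ is $j$-closed. If $\varphi$ is satisfiable, then $A_j$ is $c$-open.*

**Proof:** Both claims hold for $A_0$, and we proceed by induction.

Let $\varphi$ be unsatisfiable. A path in the frame from the boundary to a neighbor of a copy must enter a block. Consider the part of the path before it first does so. If this part contains a source, it captures that source. Otherwise it consists of corridor nodes. It starts at the door, which is the only corridor node on the boundary. It ends at the tip of the spur, which is the only corridor node adjacent to a block.

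This part therefore follows an $s$–$t$ path of $H$, which cannot be straight. So it contains two consecutive arms of some crossing, and by (F2) it captures the sources in their pocket. Lemma 2.3(a) applies.

Now let $\varphi$ be satisfiable. Let $P$ be the corridor path from the door to the tip of the spur that follows a straight path of $H$. Reserve the arc next to the tip. We check the distance condition of Lemma 4.2.

A source in a street walks perpendicularly to the street until it is next to a block. If the street is used by the drawing, it has a block on each side, and the source walks away from the center line. Otherwise the source walks to any side that has a block. Neither walk meets $P$. If the source is now next to the reserved arc, it continues along the edge of the street, away from the spur, for at most 120 steps. Since $L\ge400$, it stays in the street and arrives next to an unreserved arc.

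A source in a plaza can reach a source of an adjacent street within that plaza, avoiding $P$. This is clear when the plaza is not a crossing, since $P$ then uses only its two axes. At a crossing, it follows from (F3) for the nodes `.`. For a node `o`, one of the two arms of its pocket is disjoint from $P$, because $P$ is straight. By (F2) and (F3), this arm connects the pocket to a region of nodes `.`.

A plaza has 225 nodes, so each of these walks has length at most $225+15+120<400$. Lemma 4.2 applies. ■

### 4.3 The cubic mesh

In three dimensions, the whole formula fits inside a wall of constant thickness. We first describe a piece of such a wall, called a *panel*. Assume that each clause has exactly three literals, repeating literals if necessary.

**The chain.** Consider a chain that leads from an entrance to an exit through one pair of parallel branches for each variable. Each pair begins and ends at its own vertices of degree three, and its two branches stand for the two values of the variable. An entrance–exit path thus selects a truth assignment.

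Give each clause a *clause vertex*. Route each branch through the clause vertex of every literal occurrence that its value makes false. Every clause vertex then has degree six, and its edges are paired into three *passages*. An assignment falsifies a clause exactly when its path uses all three passages. Let $K$ be the resulting multigraph, which has $O(N)$ vertices and edges.

**Drawing the chain.** We draw $K$ in the lattice $\{0,\dots,4\}\times\{0,\dots,q-1\}^2$, with coordinates $(x,y,z)$. Place the $i$th vertex other than the entrance and exit at $(2,10i,1)$, for $i=1,2,\dots$. Assign distinct axis directions to the edges at each vertex. At a clause vertex, give the three passages the pairs
$$(+x,+y),\qquad(-x,+z),\qquad(-y,-z).$$

In coordinates relative to the vertex, an edge begins as follows.

| Direction | Initial polygonal path from $(0,0,0)$ |
|---|---|
| $+z$ | none |
| $\pm y$ | $(0,\pm1,0)$ |
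| $\pm x$ | $(\pm1,0,0),\ (\pm1,\pm2,0),\ (0,\pm2,0)$ |
| $-z$ | $(0,0,-1),\ (0,3,-1),\ (0,3,0)$ |

Each end of an edge now has its own vertical line in the plane $x=2$. For the $e$th edge, $e=1,2,\dots$, continue both ends up to height $z=e+1$, step to the plane $x=3$, and join them there by a segment parallel to the $y$-axis.

Two edges are treated slightly differently. The entrance edge starts at $(0,0,z_0)$ and runs to $(2,0,z_0)$, from where it moves vertically to its assigned height. The *entrance height* $z_0\in\{0,\dots,q-1\}$ is arbitrary. The exit edge runs in the plane $x=3$ to $y=q-1$ and then steps to $x=4$.

These paths are internally disjoint. We choose $q=O(N)$ so that the drawing fits, $q>30$, and the exit has height less than $q-1$.

**The panel.** Scale the drawing by 4 inside the box $\{0,\dots,19\}\times\{0,\dots,4q-1\}^2$, and prolong the exit to the face $x=19$. Declare all nodes of the drawing to be corridor nodes, except for the clause vertices. At each clause vertex add three more corridor nodes, called *connectors*, at relative positions
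$$(1,1,0),\qquad(-1,0,1),\qquad(0,-1,-1).$$
All other nodes of the panel, including the clause vertices, are sources.

Each connector is adjacent to exactly two corridor nodes, namely the two neighbors of the clause vertex on its passage. Apart from this, scaling ensures that corridor nodes are adjacent only when they are consecutive in the drawing. Hence the corridor nodes induce a subdivision of the original chain. Its entrance–exit paths correspond to assignments, and *such a path contains all six neighbors of a clause vertex exactly when its assignment falsifies the clause.*

**Lemma 4.4** *Let $P$ be the path of a satisfying assignment. Every source of the panel can reach a node with $x=19$ and $y\equiv z\equiv2\pmod4$ in at most 30 steps, staying in the panel and avoiding $P$.*

**Proof:** Let the *type* of a node be the number of its coordinates that are divisible by 4. Connectors have type 1, and all other corridor nodes have type 2 or 3. We claim that each node off $P$ of positive type has a neighbor off $P$ of smaller type.

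- A clause vertex has type 3. It has a neighbor off $P$ because its clause is satisfied.
- Any other node of type 3 lies on $P$ whenever one of its neighbors does.
- A node of type 2 has at least two neighbors of type 1 in the panel, and at most one of them is a connector.
- A node of type 1 has a neighbor of type 0 in the panel.

So at most three steps lead to a node of type 0. The nodes of type 0 form $3\times3\times3$ cubes that contain no corridor node, and three more steps suffice to reach the center of the cube. The line through this center parallel to the $x$-axis has $y\equiv z\equiv2\pmod4$, and so contains no corridor node. Follow it to $x=19$. ■

**The frame.** Fix a multiple $h$ of $4q$, and put $a=5q^2$. The cell $A'_j$ is a $\sigma'_j\times\sigma'_j\times h$ box with layers $z=0,\dots,h-1$. Its boundary consists of its four vertical faces. All cells have the same height, so their top and bottom faces acquire no neighbors above or below.

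A layer with $z\equiv0\pmod4$ is a *floor*. We maintain the invariant that each floor has at least $\sigma'_j/a$ doors, all on the left face. The cell $A'_0$ has $\sigma'_0=1$ and no sources, and its node on each floor is both a door and a sink.

Put $\sigma=\sigma'_j$. To build $A'_{j+1}$, take the prism of height $h$ over an $(a,\sigma)$-block, and fill the prism over each slot with a copy of $A'_j$. The remaining nodes of the prism have supply zero. By the invariant, each floor is a block in the sense of Section 4.1.

Surround the four vertical sides of the prism by a wall of thickness 20. In the part of the wall along the left side of the prism, place $5q\sigma$ stacks of panels side by side, with their exits facing the prism. Each stack has width $4q$ and height $h$, so the stacks have total width $4a\sigma=L$. The panels of the $i$th stack have entrance height $i\bmod q$. The entrances are the doors of $A'_{j+1}$. All wall nodes outside the panels are sources.

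Each floor now has $5\sigma$ doors, and
$$\sigma'_{j+1}=4a\sigma+42\le5a\sigma. \tag{1}$$
The invariant is therefore preserved.

**Lemma 4.5** *If $\varphi$ is unsatisfiable, then $A'_j$ is $j$-closed. If $\varphi$ is satisfiable, then $A'_j$ is $c$-open.*

**Proof:** Both claims hold for $A'_0$, and we again use induction.

Let $\varphi$ be unsatisfiable. Take a path in the frame from the boundary to a neighbor of a copy, and consider its part before it first leaves the wall. If this part contains a source, it captures that source. Otherwise it is an entrance–exit path of a single panel, because corridor nodes of different panels are not adjacent. Its assignment falsifies some clause. The path then contains all six neighbors of the clause vertex, and so captures it. Lemma 2.3(a) applies.

Let $\varphi$ be satisfiable, and take the path of a satisfying assignment in every panel. Exits lie on floors. Those on the same floor are at least $4q>120$ apart, so they are next to distinct arcs.

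A source in a panel first follows the walk of Lemma 4.4. It then moves two steps down to a floor, or two steps up if the floor below contains exits. The latter move stays in the panel, since the exit is not on the top floor of the panel. The source is now next to an unreserved arc. A wall node outside the panels reaches the rim of a floor without exits in at most 50 steps, without entering a panel. Lemma 4.2 applies. ■

### 4.4 Putting it all together

**Proof of Theorem 2:** The gap follows from Lemmas 4.3 and 2.2, applied to $A_d$. For the size, we have
$$\sigma_{j+1}=15m+(m-1)(4\sigma_j^2+2)\le5m\sigma_j^2 .$$
Thus $5m\sigma_{j+1}\le(5m\sigma_j)^2$, which gives $\sigma_d\le(50m)^{2^d}=N^{O(2^d)}$. The construction takes time polynomial in the size of the mesh. ■

**Proof of Corollary 2.1:** An algorithm with ratio at most $d/c$ decides $\varphi$. Taking $d$ constant gives the first claim. For the second, take $d=\lceil\log\log N\rceil$, so that $n=N^{O(\log N)}$. For large $N$ we have $\log\log n\le3d$, and $\varepsilon_1=1/(3c)$ suffices. ■

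**Proof of Theorem 3:** By (1), $\sigma'_d\le(25q^2)^d$. Take $h=4q(25q^2)^d=N^{O(d)}$, and pad $A'_d$ at its sides with zero-supply nodes to form a cube of side $h$. Lemmas 4.5 and 2.2 give the gap. ■

**Proof of Corollary 3.1:** Repeat the calculation in the proof of Corollary 1.1 with $\gamma=c$. ■

## 5 Discussion

Under ETH, the best polynomial-time ratio for planar networks and for cubic meshes lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We do not know which bound is correct. Our reductions lose the $\log\log n$ factor because each additional unit of congestion multiplies the size of the network by a polynomial in $N$.

The gap for the square mesh is wider. Each of our two-dimensional cells has one door, so a block needs a number of smaller cells proportional to its perimeter. It would be interesting either to avoid the resulting squaring of the side, or to turn this obstacle into an $O(\log\log n)$-approximation.

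Two restricted cases are not covered by our results. Our mesh instances contain zero-supply nodes, so the complete mesh with unit supply at every node may be easier. Our planar instances also place sinks on many faces. The single-sink problem on planar networks, which corresponds to having all sinks on one face, may still admit a constant approximation.

## A Hardness of finding a straight path

**Proof of Lemma 2.1:** By [13], we can replace $\varphi$ in polynomial time by an equisatisfiable formula that has at most three literals per clause and a planar variable–clause incidence graph. We may assume that no clause mentions a variable twice. Take a straight-line plane drawing of this graph in which the vertices have distinct $x$-coordinates.

Give each variable vertex two *options*, its truth values, and give each clause vertex one option per literal. Each edge *forbids* one pair of options at its ends, namely the literal and the value that falsifies it. The formula is satisfiable exactly when one option can be chosen at every vertex with no forbidden pair.

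This equivalence survives subdividing an edge. If the edge forbids $(\alpha,\beta)$, give the new vertex two options $\alpha',\beta'$, and let the two new edges forbid $(\alpha,\alpha')$ and $(\beta',\beta)$.

Draw an $x$-monotone polygonal curve $\Gamma$ through all the vertices, from a point $s$ to the left of the drawing to a point $t$ to its right. After a small perturbation, $\Gamma$ otherwise meets the edges only in polynomially many transversal crossings. Subdivide the edges at these points. Now $\Gamma$ meets the drawing exactly in its vertices.

In a small disk around each vertex, replace $\Gamma$ by closely parallel *branches* with common endpoints, one for each option. For every edge, say forbidding $(\alpha,\beta)$, pull a thin loop out of branch $\alpha$ and another out of branch $\beta$. Extend both loops along the edge until their tips overlap and cross twice. On each side of $\Gamma$, pull the loops of a vertex from distinct places, in the order of the incident edges. A loop may cross other branches of its own vertex, but every branch remains a simple curve. Branches of different vertices cross exactly when they form a forbidden pair.

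Let $H$ be the resulting plane graph, with a crossing vertex at each crossing of curves, and subdivide its edges to make it simple. The endpoints of the branches have degree at most four, so $H$ is a maze.

A straight path follows each curve that it enters to the end. It therefore traverses exactly one branch at each vertex. Since the path is simple, no two of these branches cross, so the chosen options contain no forbidden pair. Conversely, any choice of options without a forbidden pair gives pairwise disjoint branches, and hence a straight path. ■
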